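# De-correlation of Stochastic Processes through Replay Buffers at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform sampling from a replay buffer of size $N$ reduces the covariance of a mixing input process to order $1/N$. We show that the same buffer can reduce it to order $1/N^2$ at every nonzero lag, while still replaying all samples equally often in expectation. Our sampling rule uses the stored values only to decide *when* each sample is replayed. It needs neither the mean nor the mixing time of the input. For positively correlated inputs, the order $1/N^2$ is optimal among such rules, and rules that ignore the stored values cannot improve on $1/N$. We also determine the exact asymptotic minimum of the variance that a batch inherits from the input. The constant is the first Dirichlet eigenvalue of a convex body determined by the input law.

## 1. Introduction

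A replay buffer (RB) keeps the $N$ most recent observations of a process and supplies a learning algorithm with batches of $K$ of them (Lin, 1993). In reinforcement learning (RL), consecutive observations are strongly dependent, and one purpose of the RB is to weaken this dependence.

Di Castro Shashua, Mannor and Di Castro (2022) quantified the effect. Their Theorem 1 expresses the covariance of the batch averages $Y_t$ as an average of the covariances of the input $Z_t$. For uniform sampling it gives

$$C_Y(\tau)=\frac1{N^2}\sum_{|d|<N}(N-|d|)\,C_Z(\tau+d),\qquad \tau\ne0. \tag{1}$$

This is a reduction by a factor of order $N$. Their argument applies when the sampled indices are independent of the data, and they name data-dependent sampling as a direction for further work.

We ask how much de-correlation an RB can provide when the sampling may depend on the data. Some constraint is needed, since otherwise a rule could simply discard inconvenient samples. We keep the property that makes uniform sampling unbiased for every function of the data: given the whole input, each sample is replayed $K$ times in expectation. We call such rules *fair*.

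Our contributions are as follows.

1. We construct a fair rule whose covariance is $O(1/N^2)$ at all nonzero lags (Theorem 1). On a finite state space, one rule achieves this for all functions at once (Corollary 1).
2. We find the smallest variance that a fair batch can inherit from the input, with the exact leading constant in every dimension (Theorem 2). For a scalar input, the value $\sigma^2/N$ of uniform sampling becomes $\pi^2\sigma^4/(\rho^2N^2)$. Here $\sigma^2$ is the long-run variance and $\rho$ is the mean absolute deviation from the median.
3. For positively correlated inputs, we prove that the largest covariance at a nonzero lag is $\Omega(1/N^2)$ for every fair rule and $\Omega(1/N)$ for every data-independent rule (Theorem 3).

Section 2 gives the setup and Section 3 the results. Section 4 applies them to RL, Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the appendices.

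## 2. Setup for Replay Buffer Sampling

### 2.1 Input Process

Let $X=(X_t)_{t\in\mathbb Z}$ be strictly stationary and let $\mathcal F_t=\sigma(X_s:s\le t)$. For a measurable $f$ with values in $\mathbb R^D$, put

$$Z_t=f(X_t),\quad \mu=\mathbb EZ_0,\quad C_Z(\tau)=\operatorname{Cov}(Z_0,Z_\tau),\quad V=C_Z(0),\quad \Sigma=\sum_{\tau\in\mathbb Z}C_Z(\tau).$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. The operator and nuclear norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_*$. The mixing coefficient $\alpha(j)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\mathcal F_0$ and $E'\in\sigma(X_s:s\ge j)$.

**Assumption 1.** The function $f$ is bounded. For every $p\ge1$ there is $c_p$ such that $\alpha(j)\le c_pj^{-p}$ for all $j\ge1$.

**Assumption 2.** The matrix $\Sigma$, and hence also $V$, is positive definite.

The mixing condition holds for stationary geometrically ergodic Markov chains, including all finite irreducible aperiodic chains. We do not require the Markov property.

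### 2.2 Sampling Rules

At time $t$ the RB holds $X_{t-N+1},\dots,X_t$. A batch is a set $J_t\subset\{t-N+1,\dots,t\}$ of $K$ distinct indices.

**Definition 1 (Fair and blind rules).** A *sampling rule* is a process $J$ of batches such that $(X_t,\,t-J_t)_t$ is stationary and

$$p_{t,s}=\tfrac1K\,P(s\in J_t\mid X)$$

is $\mathcal F_t$-measurable. The rule is *fair* if $\sum_tp_{t,s}=1$ almost surely for every $s$. It is *blind* if $J$ is independent of $X$.

Every rule satisfies $\sum_sp_{t,s}=1$. For a blind rule, $p_{t,s}$ is a deterministic function of $t-s$, so blind rules are fair. Batches at different times may be dependent.

### 2.3 Output Processes

The output and its conditional mean are

$$Y_t=\frac1K\sum_{s\in J_t}Z_s,\qquad M_t=\mathbb E[Y_t\mid X]=\sum_sp_{t,s}Z_s .$$

Let $C_Y$ and $C_M$ be their covariance functions. Under Assumption 2, define the *peak covariance* and the *inherited variance* by

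$$\mathcal C(J)=\sup_{\tau\neq0}\big\|\Sigma^{-1/2}C_Y(\tau)\Sigma^{-1/2}\big\|_*,\qquad \mathcal E(J)=\operatorname{tr}\big(\Sigma^{-1}C_M(0)\big).$$

If the batches are independent given $X$, then $C_Y(\tau)=C_M(\tau)$ for $\tau\ne0$, and $\mathcal C\le\mathcal E$.

For uniform sampling, the right side of (1) equals $C_M(\tau)$ at all lags, including zero. Hence both $\mathcal C$ and $\mathcal E$ equal $(D+o(1))/N$. The variance $C_Y(0)$ also contains the noise of drawing the batch, which neither quantity measures.

## 3. De-correlation Properties of Fair Rules

### 3.1 Conservation

For $s\le t$, let $r_{t,s}=1-\sum_{t'\le t}p_{t',s}$ be the share of sample $s$ that remains to be replayed. The *backlog* is $B_t=\sum_{s\le t}r_{t,s}(Z_s-\mu)$.

**Lemma 1 (Conservation).** Under Assumption 1, every fair rule has the following properties.

1. We have $r_{t,s}\in[0,1]$, with $r_{t,s}=0$ for $s\le t-N$. Moreover $\sum_{s\le t}r_{t,s}=aN$ for a deterministic $a\in[0,1]$.
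2. The backlog $B_t$ is $\mathcal F_t$-measurable, and $B_t-B_{t-1}=Z_t-M_t$.
3. We have $\mathbb EY_t=\mu$ and $C_Y(0)\preceq V$.

See Appendix A.3 for the proof. By part 2, $M$ has the same long-run covariance $\Sigma$ as $Z$. A fair rule can only spread this total over more lags.

The backlog of a blind rule fluctuates on the scale $\sqrt N$, which sums of the input reach in about $N$ steps. A data-dependent rule can hold a backlog of order $N$, which these sums take about $N^2$ steps to reach. This motivates the construction below.

### 3.2 The Deferral Sampling Algorithm

**Definition 2 (Barrier).** Let $\Omega\subset\mathbb R^D$ be bounded, open and convex. A function $U\in C^2(\Omega)$ is a *barrier* if it tends to $+\infty$ at $\partial\Omega$ and, for some $c,A>0$,

$$cI\preceq\nabla^2U\preceq A(1+|\nabla U|)^{3/2}I .$$

The algorithm takes a barrier $U$ and an integer $\ell\ge2$. Set

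$$m=\lfloor N/(\ell+2)\rfloor,\qquad q=\ell-1,\qquad h=\frac1{q^2m},\qquad \gamma=\frac1{m\log m},$$

and assume $m\ge\max\{3,K\}$. Divide time into blocks $I_k=\{\omega+km+1,\dots,\omega+(k+1)m\}$, where $\omega$ is uniform on $\{0,\dots,m-1\}$ and independent of $X$. Let $\bar Z_k$ be the average of $Z$ over $I_k$.

**Algorithm 1 (Deferral sampling).** At the end of block $k$, perform steps 1–3.

1. Update
$$\begin{aligned}
x_k&=\arg\min_{x\in\Omega}\Big\{U(x)+\frac1{2h}\Big|x-x_{k-1}-\frac{\bar Z_k-\hat\mu_{k-1}}q\Big|^2\Big\},\\
\hat\mu_k&=(1-\gamma)\hat\mu_{k-1}+\gamma\bar Z_k,\qquad\quad x'_k=q\sum_{j=1}^{\ell-1}(x_k-x_{k-j}).
\end{aligned}$$
2. A *split with value $y$* is a vector $g\in[0,1]^{I_k}$ satisfying
$$\frac1m\sum_{s\in I_k}g_s=\frac12,\qquad \frac1m\sum_{s\in I_k}g_s(Z_s-\hat\mu_k)=y.$$
Let $g$ and $g'$ be the splits of least Euclidean norm with values $x_k$ and $x'_k$. If either does not exist, call the block *bad* and set $g=g'\equiv\frac12$.
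3. Give each $s\in I_k$ the weights
$$w_{t,s}=\frac1{\ell m}\begin{cases}q(1-g_s)+1-g'_s,&t\in I_{k+1},\\ g'_s,&t\in I_{k+2},\\ q\,g_s,&t\in I_{k+\ell+1},\\0,&\text{otherwise.}\end{cases}$$

At each time $t$, draw $J_t$ with inclusion probabilities $Kw_{t,s}$. Use fresh randomness and the rounding procedure (T2) of Appendix A.1.

The vector $x_k$ acts as a rescaled backlog, and the barrier keeps it within the range that the RB can hold. We analyze the algorithm in steady state, with its recursions started in the remote past.

**Lemma 2 (Validity).** The steady state exists, and in it Algorithm 1 is a fair sampling rule.

The proof appears in Appendix A.4.

### 3.3 Covariance and Its Optimal Constant

**Theorem 1 (Covariance of order $1/N^2$).** Let Assumption 1 hold, with $|f|\le1$ and $V\succeq v_0I$ for some $v_0>0$. Run Algorithm 1 with $\ell=2$ and $U(x)=(r^2-|x|^2)^{-1}$ on the ball of radius $r=v_0/10$. Then, for all $N\ge12$ and $K\le N/4$,

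$$\sup_{\tau\ne0}\|C_Y(\tau)\|_*\le\frac C{N^2},\qquad \operatorname{tr}C_M(0)\le\frac C{N^2}.$$

For any other measurable real function $\psi$ with $|\psi|\le1$, the averages of $\psi(X_s)$ over the same batches have covariance at most $C/N$ in absolute value at every nonzero lag. The constant $C$ depends only on $D$, $v_0$ and $(c_p)$.

The proof is in Appendix B. The rule uses no knowledge of the input law beyond $v_0$. Functions that it does not monitor keep the order given by uniform sampling.

**Corollary 1 (All functions at once).** Let $X$ be a stationary irreducible aperiodic chain on a finite set, with all stationary probabilities at least $\pi_{\min}$. For $N\ge12$ and $K\le N/4$, a single fair rule gives covariance $O(1/N^2)$, uniformly over nonzero lags and functions bounded by one. It needs to know only the state space and $\pi_{\min}$.

To state the optimal constant, define the norm $\rho$ and the symmetric convex body $\mathcal Q$ by

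$$\rho(u)=\min_{c\in\mathbb R}\mathbb E|\langle u,Z_0\rangle-c|,\qquad \mathcal Q=\{x:\langle u,x\rangle\le\tfrac12\rho(u)\ \text{for all }u\}.$$

For a bounded convex set with nonempty interior, let $\lambda(\cdot)$ be the first Dirichlet eigenvalue of $-\Delta$ on its interior.

**Theorem 2 (Optimal constant).** Let Assumptions 1 and 2 hold, and let $K=o(N)$. Then

$$\lim_{N\to\infty}N^2\inf_{J\text{ fair}}\mathcal E(J)=\lim_{N\to\infty}N^2\inf_{J\text{ fair}}\max\{\mathcal E(J),\mathcal C(J)\}=\lambda\big(\Sigma^{-1/2}\mathcal Q\big).$$

Both infima are approached by Algorithm 1, applied to $\Sigma^{-1/2}f$, with large $\ell$ and a barrier chosen for the input law.

The proof is in Appendix C. For $D=1$, the set $\mathcal Q$ is an interval of length $\rho=\mathbb E|Z_0-\operatorname{median}Z_0|$. Writing $\sigma^2=\Sigma$, we obtain

$$\inf_{J\text{ fair}}\operatorname{Var}(M_t)\sim\frac{\pi^2\sigma^4}{\rho^2N^2}.$$

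For example, take a chain on $\{0,1\}$ that flips with probability $p<1/2$. Uniform sampling has largest covariance asymptotic to $(1-p)/(4pN)$. Theorem 2 brings all covariances at nonzero lags below $(1+o(1))\,\pi^2(1-p)^2/(4p^2N^2)$.

### 3.4 Lower Bounds at Nonzero Lags

A rule might try to make $\mathcal C$ small while leaving $\mathcal E$ large, for instance by using negatively correlated batches. For positively correlated inputs, this cannot improve the order.

**Theorem 3 (Lower bounds).** Let Assumptions 1 and 2 hold, and consider any sequence of rules with $N\to\infty$ and arbitrary batch sizes. Suppose that $\sigma^2=u^\top\Sigma u$ exceeds $v=u^\top Vu$ for some $u$. Put

$$\kappa_N=\sup_{\tau\ne0}u^\top C_Y(\tau)u,\qquad c_*=\tfrac1{16}(\sigma-\sqrt v)^3(\sigma+3\sqrt v),\qquad \bar\sigma^2=\sum_\tau|u^\top C_Z(\tau)u| .$$

1. If the rules are fair, then $\liminf N^2\kappa_N\ge c_*/\rho(u)^2$.
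2. If they are blind, then $\liminf N\kappa_N\ge c_*/(2\bar\sigma^2)$.

Whether or not such a $u$ exists, blind rules satisfy $\liminf N\mathcal E\ge D$.

The proof is in Appendix D. Since $\kappa_N\le\sigma^2\mathcal C$, the best peak covariance for these inputs is $\Theta(1/N^2)$ among fair rules and $\Theta(1/N)$ among blind rules. The hypothesis on $u$ cannot simply be dropped: for an i.i.d. input, the rule $J_t=\{t\}$ has $\mathcal C=0$.

## 4. Deferral Sampling in Reinforcement Learning

For a fixed policy, a linear critic sees each batch only through finitely many batch averages. Consider the recursion

$$\theta_{t+1}=\Pi\big(\theta_t+\beta\,[\mathbf b(Y_t)-\mathbf A(Y_t)\theta_t]\big). \tag{2}$$

Here $\mathbf A$ and $\mathbf b$ are affine maps, and $\theta^\top\mathbf A(\mu)\theta\ge a_0|\theta|^2$ for some $a_0>0$. The map $\Pi$ projects onto a ball that contains the deterministic starting point $\theta_0$ and $\theta^*=\mathbf A(\mu)^{-1}\mathbf b(\mu)$.

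**Corollary 2 (Critic error).** Under the hypotheses and the rule of Theorem 1, there are $C,\beta_0>0$, independent of $N$, $K$ and $t$, such that for $0<\beta\le\beta_0$,

$$\mathbb E|\theta_t-\theta^*|^2\le(1-a_0\beta)^t|\theta_0-\theta^*|^2+C\Big(\frac\beta K+\frac1{N^2}\Big).$$

The proof is in Appendix E, which also shows that this bound fails for uniform sampling.

One instance of (2) is the projected average-reward TD critic with a constant step size. Let $X_t=(S_t,A_t,S_{t+1})$ be the transitions of a finite ergodic chain, with reward $R$ and features $\phi$. Let $f$ list

$$R,\qquad \phi(S),\qquad R\,\phi(S),\qquad \phi(S)(\phi(S')-\phi(S))^\top,$$

rescaled and with affinely redundant coordinates removed. The condition on $\mathbf A(\mu)$ holds if no nonzero combination of the features is constant and the average-reward estimate has a sufficiently large relative step size (Tsitsiklis and Van Roy, 1999).

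## 5. Related Work

**Replay buffer analysis:** The closest work is Di Castro Shashua et al. (2022), from which we take the model and formula (1). Lim and Lee (2024) analyze tabular TD learning with uniform replay and bound the second moment of the noise by terms of order $1/K$ and $1/N$. Bresler et al. (2020) study replay for regression with Markovian data. Nakul et al. (2026) develop multiscale replay for variational inequalities, and Halgryn et al. (2026) analyze deep Q-learning with dependent replayed data.

Non-uniform rules based on TD errors or recency are studied by Schaul et al. (2016) and Korniak et al. (2026). Rules based on recency alone are blind, so Theorem 3 applies to them. We know of no earlier fair rule with covariance $o(1/N)$ at all nonzero lags for positively correlated inputs.

**Choosing samples by their values:** Herding (Welling, 2009) selects points to match moments, and GraB (Lu et al., 2022) orders a fixed data set to balance gradients. Immorlica et al. (2024) retain subsets of recent data that encode an estimate based on a much longer history, with no requirement that samples be used equally. The linear splits in Appendix B are calibration weights in the sense of Deville and Särndal (1992).

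**Confining a random walk:** The connection between confinement cost, Fisher information and Dirichlet eigenvalues is known. Lifshits and Setterqvist (2015) find the optimal Markovian pursuit of a scalar Wiener process, which is the continuous counterpart of our scalar constant. Lasry and Lions (1989) treat state-constrained control of diffusions. Smirnov and Vershynin (2026) use Fisher information to confine a walk to a convex body by discarding steps. Inverse-square laws also occur in buffered communication (Berry and Gallager, 2002).

We use the standard logarithmic eigenfunction argument from stochastic control, the martingale decomposition of Gordin (1969) and the envelope of Moreau (1965). The backlog bodies are sections of the lift zonoid of Koshevoy and Mosler (1998). Our contribution is to reduce fair replay to a confinement problem, identify the body available to an RB, and attain the resulting bound with a discrete rule for dependent inputs.

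## 6. Conclusions

Fair sampling from an RB can de-correlate by a factor of order $N^2$. For positively correlated inputs this is optimal, and it requires looking at the stored values. The gain comes from spreading dependence over longer lags, so it does not increase the statistical information in the input. Two questions remain open.

1. **The constant at nonzero lags alone.** Theorem 2 is exact for $\mathcal E$ and for $\max\{\mathcal E,\mathcal C\}$. For $\mathcal C$ by itself we determine the order, but our upper and lower constants differ.
2. **Changing policies and growing dimension.** We treat stationary inputs and fixed $D$. An extension to policies that drift on the time scale $N^2$, or to $D$ growing with $N$, would bring the analysis closer to deep RL.

## A. Tools and Proofs of the Lemmas in Section 3

Constants $C$ may change from line to line. They never depend on $N$, $m$ or $K$.

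### A.1 Cited Results

**(T1)** (Ibragimov, 1962.) If real variables $G$ and $G'$ are measurable with respect to $\mathcal F_0$ and $\sigma(X_s:s\ge j)$ respectively, then $|\operatorname{Cov}(G,G')|\le4\alpha(j)\|G\|_\infty\|G'\|_\infty$.

**(T2)** (Srinivasan, 2001.) Given finitely many $\pi_s\in[0,1]$ with integer sum $K$, one can draw a $K$-element set $J$ such that $P(s\in J)=\pi_s$ and $P(s,s'\in J)\le\pi_s\pi_{s'}$ for $s\ne s'$.

**(T3)** On a bounded open convex set $O$, the first Dirichlet eigenfunction $\varphi$ is unique up to scaling. It is positive and smooth in $O$ and tends to zero at $\partial O$. The eigenvalue decreases when $O$ is enlarged, and $\lambda(cO)=c^{-2}\lambda(O)$. By Brascamp and Lieb (1976), $\log\varphi$ is concave, and any two such sets satisfy

$$\lambda\big(\tfrac12(O+O')\big)\le\tfrac12\big(\lambda(O)+\lambda(O')\big).$$

### A.2 Moment Bounds

Let $\psi$ be real with $|\psi|\le1$, put $\psi_s=\psi(X_s)-\mathbb E\psi(X_0)$, and let $p\ge2$. Applying (T1) with $G$ equal to the sign of $\mathbb E[\psi_j|\mathcal F_0]$ gives $\|\mathbb E[\psi_j|\mathcal F_0]\|_1\le4\alpha(j)$. Interpolating with $|\psi_j|\le2$ gives

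$$\sum_{j\ge0}\|\mathbb E[\psi_j|\mathcal F_0]\|_p\le C_p. \tag{A.1}$$

Write $\psi_s=\sum_{j\ge0}(\mathbb E[\psi_s|\mathcal F_{s-j}]-\mathbb E[\psi_s|\mathcal F_{s-j-1}])$. For fixed $j$, the summands are martingale differences in $s$. Apply Burkholder's inequality for each $j$ and sum using (A.1). For deterministic summable $(b_s)$, this yields

$$\Big\|\sum_sb_s\psi_s\Big\|_p\le C_p\Big(\sum_sb_s^2\Big)^{1/2}. \tag{A.2}$$

In particular, a block average of a bounded function is within $O(m^{-1/2})$ of its mean in every $L^p$. It deviates by more than a fixed $\delta>0$ with probability $O(m^{-3})$.

### A.3 Proof of Lemma 1

Fairness gives $r_{t,s}=\sum_{t'>t}p_{t',s}\in[0,1]$, and this vanishes for $s\le t-N$. The defining formula shows that $r_{t,s}$ is $\mathcal F_t$-measurable.

From time $t-1$ to time $t$, one unit of mass is added at $s=t$, and $p_{t,s}$ is removed from each $s$. This proves part 2 and shows that $\sum_sr_{t,s}$ does not depend on $t$. That sum is therefore a shift-invariant function of $X$. A mixing process is ergodic, so the sum is constant, which proves part 1.

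For bounded $\psi$, stationarity and fairness give

$$\mathbb E\frac1K\sum_{s\in J_0}\psi(X_s)=\sum_j\mathbb E[p_{0,-j}\psi(X_{-j})]=\sum_j\mathbb E[p_{j,0}\psi(X_0)]=\mathbb E\psi(X_0).$$

Part 3 follows by taking $\psi=f$, and then $\psi=\langle u,f-\mu\rangle^2$ together with Jensen's inequality. ∎

### A.4 Proof of Lemma 2

For $y\in\mathbb R^D$, let $\mathsf P(y)$ minimize $U(x)+|x-y|^2/(2h)$. It is the unique $x\in\Omega$ with $x+h\nabla U(x)=y$. By strong convexity, $\mathsf P$ is $(1+ch)^{-1}$-Lipschitz.

Fix $\omega$ and set $\hat\mu_k=\gamma\sum_{j\ge0}(1-\gamma)^j\bar Z_{k-j}$. Start the recursion for $x_k$ at any point of $\Omega$ at block $-n$. Since $\Omega$ is bounded and $\mathsf P$ is a contraction, $x_k$ converges as $n\to\infty$ to a limit that does not depend on the starting point. The limit solves the recursion, is stationary in $k$, and depends only on the input up to the end of $I_k$.

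A unit time shift moves $\omega$ cyclically and preserves the joint law of $X$ and $\omega$. Hence the rule is stationary.

The weight $w_{t,s}$ depends only on $\omega$ and the input before time $t$. It vanishes unless $0<t-s<(\ell+2)m\le N$, and it lies in $[0,1/m]$. Moreover,

$$\sum_tw_{t,s}=\frac{q+1}\ell=1,\qquad \sum_sw_{t,s}=\frac12+\frac1{2\ell}+\frac q{2\ell}=1 .$$

Since $K\le m$, (T2) applies. Finally, $p_{t,s}$ is the average of $w_{t,s}$ over $\omega$, so the rule is fair. ∎

## B. Proof of Theorem 1

Sections B.1 and B.2 hold for any fixed $U$ and $\ell$. When estimating sequences indexed by $k$, we condition on $\omega$; their laws do not depend on its value. Put

$$\eta_k=\sqrt m\,(\bar Z_k-\hat\mu_{k-1}),\qquad y_k=x_{k-1}+\sqrt h\,\eta_k,\qquad G_k=\nabla U(x_k).$$

Then

$$x_k=\mathsf P(y_k)=x_{k-1}+\sqrt h\,\eta_k-hG_k. \tag{B.1}$$

By (A.2), for every $p$,

$$\|\hat\mu_k-\mu\|_p\le C_p\sqrt{\gamma/m}=\frac{C_p}{m\sqrt{\log m}},\qquad \|\eta_k\|_p\le C_p. \tag{B.2}$$

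### B.1 The Mean of a Batch

For $t\in I_{k+1}$, let $H_k=\sum_sw_{t,s}Z_s$.

**Lemma 3 (Batch mean).** Both $\operatorname{tr}C_M(0)$ and $\sup_{\tau\ne0}\|C_Y(\tau)\|_*$ are at most $\|H_0-\mu\|_2^2$. Furthermore,

$$\|H_0-\mu\|_2\le\frac{\|G_0\|_2}{qm}+\frac C{m\sqrt{\log m}}+C\,P(I_0\text{ is bad})^{1/2}.$$

*Proof.* Given $(X,\omega)$, the batches are independent and $Y_t$ has mean $H_k$. The first claim follows from Jensen's inequality, the bound $\|\mathbb E\xi\zeta^\top\|_*\le\mathbb E|\xi||\zeta|$, and Cauchy–Schwarz.

Let $a_k=m^{-1}\sum_{s\in I_k}g_sZ_s$, and define $a_k'$ in the same way from $g'$. The weights give

$$H_k=\bar Z_k-\frac q\ell(a_k-a_{k-\ell})-\frac1\ell(a'_k-a'_{k-1}). \tag{B.3}$$

In a block that is not bad, $a_k=x_k+\hat\mu_k/2$ and $a_k'=x'_k+\hat\mu_k/2$. By definition,

$$x'_k-x'_{k-1}=q^2(x_k-x_{k-1})-q(x_{k-1}-x_{k-\ell}).$$

Combining this with (B.1),

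$$\frac q\ell(x_k-x_{k-\ell})+\frac1\ell(x'_k-x'_{k-1})=q(x_k-x_{k-1})=\bar Z_k-\hat\mu_{k-1}-\frac{G_k}{qm}.$$

Hence, if none of the blocks $k$, $k-1$, $k-\ell$ is bad,

$$H_k=\hat\mu_{k-1}+\frac{G_k}{qm}-\frac q{2\ell}(\hat\mu_k-\hat\mu_{k-\ell})-\frac1{2\ell}(\hat\mu_k-\hat\mu_{k-1}).$$

Use (B.2) on this event and the boundedness of $H_k$ on its complement. ∎

We also need to know that $x_k$ moves slowly. Let $\epsilon_h=\sup_{x\in\Omega}|\mathsf P(x)-x|$. For $\delta>0$, take a finite $\delta$-net $S\subset\Omega$ of $\Omega$. Comparing the objective at $\mathsf P(x)$ with its value at the nearest point of $S$ gives

$$\epsilon_h^2\le\delta^2+2h\big(\max_SU-\min_\Omega U\big).$$

Thus $\epsilon_h\to0$ as $h\to0$. Since $\mathsf P$ is 1-Lipschitz,

$$|x_k-x_{k-1}|\le\sqrt h\,|\eta_k|+\epsilon_h. \tag{B.4}$$

By (A.2), (B.2) and Markov's inequality, for every fixed $\delta>0$,

$$P\big(|x_k'|+|\bar Z_k-\hat\mu_k|>\delta\big)=O(m^{-3}). \tag{B.5}$$

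### B.2 The Gradient of the Barrier

**Lemma 4 (Gradient bound).** We have $\|G_0\|_2\le C$ for all $m\ge3$. Suppose in addition that $\Sigma=I$, and that for some $\lambda>0$ and $\varepsilon\in(0,1)$,

$$\Delta U\le(1+\varepsilon)(\lambda+|\nabla U|^2)\quad\text{on }\Omega. \tag{B.6}$$

Then $\limsup_{m\to\infty}\mathbb E|G_0|^2\le\lambda(1+\varepsilon)/(1-\varepsilon)$.

*Proof.* **Step 1: the envelope.** Let $U_h(y)=\min_x\{U(x)+|x-y|^2/(2h)\}$. The map $\mathsf P$ is $C^1$ by the inverse function theorem. The gradient and Hessian of $U_h$ are

$$F(y)=\frac{y-\mathsf Py}h=\nabla U(\mathsf Py),\qquad \Lambda(y)=\nabla^2U(\mathsf Py)\big(I+h\nabla^2U(\mathsf Py)\big)^{-1}.$$

Consequently,

$$0\preceq\Lambda(y)\preceq\nabla^2U(\mathsf Py),\qquad \|\Lambda(y)\|\le\min\{1/h,\ A(1+|F(y)|)^{3/2}\}. \tag{B.7}$$

It follows that $n(y)=(1+|F(y)|)^{-1/2}$ is $(A/2)$-Lipschitz. If $|z|\le n(y)/A$, then $n(y+z)\ge n(y)/2$, so $\|\Lambda(y+z)\|\le8A\,n(y)^{-3}$. Otherwise, $\|\Lambda(y+z)\|\le1/h\le A^2n(y)^{-2}|z|^2/h$. In both cases,

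$$\|\Lambda(y+z)\|\le C(1+|F(y)|)^{3/2}(1+|z|^2/h). \tag{B.8}$$

**Step 2: a stationary inequality.** Put $F_k=F(x_k)$. Since $x_k-\mathsf Px_k=hF_k$, monotonicity of $\nabla U$ gives $\langle G_k-F_k,F_k\rangle\ge0$. Hence $|F_k|\le|G_k|$. Convexity gives

$$U(x_k)\ge U(\mathsf Px_k)+h|F_k|^2=U_h(x_k)+\tfrac h2|F_k|^2.$$

Therefore

$$U_h(y_k)=U(x_k)+\tfrac h2|G_k|^2\ge U_h(x_k)+\tfrac h2\big(|G_k|^2+|F_k|^2\big).$$

For fixed $m$ these variables are bounded, because $x_k$ and $y_k$ are bounded and $G_k=F(y_k)$. Take expectations, use $\mathbb EU_h(y_0)=\mathbb EU_h(y_1)$, and expand $U_h(y_1)$ around $x_0$. This gives

$$\mathbb E|G_0|^2+\mathbb E|F_0|^2\le2h^{-1/2}\,\mathbb E\langle F_0,\eta_1\rangle+2\,\mathbb E\mathcal R, \tag{B.9}$$

where

$$\mathcal R=\int_0^1(1-s)\,\eta_1^\top\Lambda(x_0+s\sqrt h\,\eta_1)\,\eta_1\,ds.$$

Let $\mathcal G$ be the history of the input up to the end of $I_0$. Then $h^{-1/2}\mathbb E[\eta_1|\mathcal G]=d-e$, where

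$$d=qm\,\mathbb E[\bar Z_1-\mu\mid\mathcal G],\qquad e=qm(\hat\mu_0-\mu).$$

By (A.1), $\|d\|_4\le C$. By (B.2), $\|e\|_2\le C/\sqrt{\log m}$. By (B.8),

$$0\le\mathcal R\le C(1+|F_0|)^{3/2}(1+|\eta_1|)^4. \tag{B.10}$$

Hölder's inequality in (B.9) now gives

$$\|G_0\|_2^2\le C\|G_0\|_2+C(1+\|G_0\|_2)^{3/2}.$$

This proves the first claim.

**Step 3: the limit.** Let $m\to\infty$ and put $\zeta=\sqrt m(\bar Z_1-\mu)$. Convexity gives $U(x_0)\le\min U+|G_0|\operatorname{diam}\Omega$. The sublevel sets of $U$ are compact in $\Omega$, so the laws of $x_0$ are tight in $\Omega$.

Since $\epsilon_h\to0$, we have $F\to\nabla U$ and $\Lambda\to\nabla^2U$ uniformly on compact subsets of $\Omega$. By (B.2) and (B.4), the variables $x_0-x_{-1}$, $\sqrt h\,\eta_1$ and $\eta_1-\zeta$ tend to zero in probability. Hence

$$F_0-F_{-1}\to0,\qquad 2\mathcal R-\zeta^\top\Lambda(x_{-1})\zeta\to0\qquad\text{in probability.}$$

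The first variable is bounded in $L^2$, so it tends to zero in $L^{4/3}$. The second is bounded in $L^{6/5}$, by (B.7), (B.10) and Hölder's inequality, so it tends to zero in $L^1$. The right side of (B.9) therefore equals

$$2qm\,\mathbb E\langle F_{-1},\bar Z_1-\mu\rangle+\mathbb E[\zeta^\top\Lambda(x_{-1})\zeta]+o(1).$$

A full block separates $x_{-1}$ from $I_1$. Also, $|F_{-1}|$, $\|\Lambda\|$ and $|\zeta|^2$ are all at most $Cm$. By (T1), the first term is $O(m^2\alpha(m))=o(1)$, and the second is $\operatorname{tr}(\mathbb E\Lambda(x_{-1})\,\mathbb E\zeta\zeta^\top)+o(1)$.

Since $\mathbb E\zeta\zeta^\top\to I$ and $\mathbb E\|\Lambda(x_0)\|\le C$, the last expression is $\mathbb E\operatorname{tr}\Lambda(x_0)+o(1)$. By (B.7), and by (B.6) at the point $\mathsf Px_0$,

$$\mathbb E|G_0|^2+\mathbb E|F_0|^2\le(1+\varepsilon)\big(\lambda+\mathbb E|F_0|^2\big)+o(1).$$

The second claim follows because $|F_0|\le|G_0|$. ∎

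### B.3 Completing the Proof

For $U=(r^2-|x|^2)^{-1}$ we have $\nabla U=2U^2x$ and $\nabla^2U=2U^2I+8U^3xx^\top$. Thus $U$ is a barrier, with constants depending only on $v_0$.

Let $\hat V_k=m^{-1}\sum_{s\in I_k}(Z_s-\bar Z_k)(Z_s-\bar Z_k)^\top$. By (A.2) and (B.5), with probability $1-O(m^{-3})$,

$$\hat V_k\succeq\tfrac12v_0I,\qquad |x'_k|+|\bar Z_k-\hat\mu_k|\le v_0/20. \tag{B.11}$$

On this event, take $y\in\{x_k,x'_k\}$ and put $y^\circ=y-(\bar Z_k-\hat\mu_k)/2$. Then $|y^\circ|\le v_0/8$, so

$$g_s=\tfrac12+\langle\hat V_k^{-1}y^\circ,\ Z_s-\bar Z_k\rangle \tag{B.12}$$

lies in $[0,1]$. This vector satisfies the linear constraints of a split with value $y$. It also lies in the span of the constraint vectors, so it is the split of least norm.

A block is therefore bad with probability $O(m^{-3})$. Lemmas 3 and 4 give $\|H_0-\mu\|_2\le C/m$, which proves the two bounds of order $1/N^2$.

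Now let $|\psi|\le1$. Define $a_k^\psi$, $a_k'^\psi$ and $H_k^\psi$ using the same splits, with $\psi(X_s)$ in place of $Z_s$. On the event (B.11), formula (B.12) gives

$$a_k^\psi=\tfrac12\bar\psi_k+\big\langle\hat V_k^{-1}\big(x_k-\tfrac12(\bar Z_k-\hat\mu_k)\big),\ \hat c_k\big\rangle.$$

Here $\bar\psi_k$ is the block mean of $\psi(X_s)$, and $\hat c_k$ is its empirical covariance with $Z_s$.

Put $b=V^{-1}\operatorname{Cov}(Z_0,\psi(X_0))$. Apply (A.2) to the empirical moments, and use boundedness outside the event (B.11). This gives

$$\big\|a_k^\psi-\tfrac12\mathbb E\psi(X_0)-\langle b,x_k\rangle\big\|_2\le C/\sqrt m.$$

The same bound holds for $a_k'^\psi$ with $x_k'$ in place of $x_k$. By (B.1) and Lemma 4, $\|x_k-x_{k-1}\|_2\le C/\sqrt m$. Identity (B.3) for $\psi$ then gives $\|H_k^\psi-\mathbb E\psi(X_0)\|_2\le C/\sqrt m$. The covariance bound follows as in Lemma 3. ∎

### B.4 Proof of Corollary 1

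Label the states $0,\dots,D$, with stationary probabilities $\pi_0,\dots,\pi_D$. Let $f$ list the indicators of the states $1,\dots,D$. With $u_0=0$,

$$u^\top Vu=\sum_{i<j}\pi_i\pi_j(u_i-u_j)^2\ge\pi_{\min}^2|u|^2 .$$

Every function bounded by one is a constant plus $\langle u,f\rangle$ with $|u|\le2\sqrt D$. Apply Theorem 1 with $v_0=\pi_{\min}^2$. ∎

## C. Proof of Theorem 2

Replace $f$ by $\Sigma^{-1/2}f$. This preserves $\mathcal E$ and $\mathcal C$ and replaces $\mathcal Q$ by $\Sigma^{-1/2}\mathcal Q$. We may therefore assume that $\Sigma=I$. Write $\lambda=\lambda(\mathcal Q)$.

### C.1 Upper Bound

**Choosing the barrier.** Fix $\varepsilon\in(0,1)$, and let $\varphi$ be the first eigenfunction of $\mathcal Q$. By (T3) it is even and log-concave, so we may normalize it by $\max\varphi=\varphi(0)=1$. For $L>1$, define

$$W=-\log\varphi+|x|^2/L,\qquad \Omega=\{W<L\},\qquad b=(1-W/L)^{-1},\qquad U=Lb.$$

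The function $W$ is strongly convex and nonnegative, with $W(0)=0$. The set $\Omega$ is convex, contains $0$, and has compact closure in the interior of $\mathcal Q$.

Let $r_1=\max_{\mathcal Q}|x|$. Convexity gives $|\nabla W|\ge W/r_1$ and $\langle-\nabla\log\varphi(x),x\rangle\ge0$. The second inequality implies

$$\Delta W=\lambda+2D/L+|\nabla\log\varphi|^2\le\lambda+2D/L+|\nabla W|^2 .$$

On $\Omega$ we have $b\ge1$ and

$$\nabla U=b^2\nabla W,\qquad \nabla^2U=b^2\nabla^2W+\frac{2b^3}L\nabla W\nabla W^\top .$$

Thus $\nabla^2U\succeq(2/L)I$ and $\|\nabla^2U\|\le Cb^3$. Where $W\ge L/2$ we have $|\nabla U|\ge b^2L/(2r_1)$, and elsewhere $b\le2$. Hence $U$ is a barrier. Taking traces,

$$\Delta U\le b^2(\lambda+2D/L)+(1+2/L)|\nabla U|^2 .$$

If $W\le\sqrt L$, then $b^2\le(1-L^{-1/2})^{-2}$. Otherwise, $b^2\le b^4\le r_1^2|\nabla U|^2/L$. So (B.6) holds when $L$ is large enough. Fix such an $L$, and fix $\ell$.

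**Bad blocks are rare.** Consider the compact convex set

$$\mathcal Q_k=\Big\{\frac1m\sum_{s\in I_k}(g_s-\tfrac12)Z_s:\ g\in[0,1]^{I_k},\ \sum_sg_s=\frac m2\Big\}.$$

A split with value $y$ exists exactly when $y-(\bar Z_k-\hat\mu_k)/2\in\mathcal Q_k$.

The support function of $\mathcal Q_k$ is $\rho_k/2$, where

$$\rho_k(u)=\min_c\frac1m\sum_{s\in I_k}|\langle u,Z_s\rangle-c|.$$

To see this, note that subtracting $c$ from every $\langle u,Z_s\rangle$ leaves $\sum_s(g_s-\frac12)\langle u,Z_s\rangle$ unchanged. This gives the upper bound. For equality, take $g_s=1$ above a median, $g_s=0$ below it, and a suitable common value at ties.

For $|u|=1$, the minimizing $c$ may be restricted to $|c|\le\sup|f|$. The functions $|\langle u,f\rangle-c|$ are uniformly Lipschitz in $(u,c)$. A finite net and (A.2) therefore give, for every fixed $\delta>0$,

$$P\Big(\sup_{|u|=1}|\rho_k(u)-\rho(u)|>\delta\Big)=O(m^{-3}).$$

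Choose $\delta$ so that the $3\delta$-neighborhood of $\Omega$ lies in $\mathcal Q$. Outside the event just displayed and the event in (B.5), both $x_k$ and $x_k'$ are within $\delta$ of $\Omega$. For either choice of $y$ and every unit vector $u$,

$$\big\langle u,\ y-\tfrac12(\bar Z_k-\hat\mu_k)\big\rangle\le\tfrac12\rho(u)-\tfrac32\delta\le\tfrac12\rho_k(u).$$

Hence a block is bad with probability $O(m^{-3})$.

**Conclusion.** Since $K=o(N)$, we have $K\le m$ for large $N$. Lemmas 3 and 4 give

$$\limsup_{N\to\infty}N^2\max\{\mathcal E,\mathcal C\}\le\Big(\frac{\ell+2}{\ell-1}\Big)^2\,\frac{1+\varepsilon}{1-\varepsilon}\,\lambda .$$

Letting $\ell\to\infty$ and $\varepsilon\to0$ proves the upper bound.

### C.2 The Range of the Backlog

From here on, write $z_t=Z_t-\mu$.

**Lemma 5 (Backlog range).** Every sequence of fair rules with $N\to\infty$ has a subsequence along which $B_0/N$ converges in law to a measure $\nu$. This measure is supported on a compact convex set $\mathcal S$ with $\mathcal S-\mathcal S\subset2\mathcal Q$.

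*Proof.* The variables $B_0/N$ are uniformly bounded. Pass to a subsequence along which they converge in law and the constants $a_N$ of Lemma 1 converge to some $a$. For every $u$ and $c$, Lemma 1 gives

$$\langle u,B_0/N\rangle=ca_N+\frac1N\sum_sr_{0,s}(\langle u,z_s\rangle-c)\le ca_N+\frac1N\sum_{s=1-N}^0(\langle u,z_s\rangle-c)_+ .$$

By the ergodic theorem, the support of $\nu$ lies in

$$\mathcal S=\{x:\ \langle u,x\rangle\le ca+\mathbb E(\langle u,z_0\rangle-c)_+\ \text{ for all }u,c\}.$$

This set is closed, convex and bounded. For $x,x'\in\mathcal S$, add the inequality for $x$ at $(u,c)$ to the inequality for $x'$ at $(-u,-c)$. The result is

$$\langle u,x-x'\rangle\le\mathbb E|\langle u,z_0\rangle-c|.$$

Minimizing over $c$ gives $x-x'\in2\mathcal Q$. ∎

This lemma does not use the normalization $\Sigma=I$.

### C.3 Lower Bound

Suppose that $N^2\mathcal E\to E_*<\infty$ along some sequence of fair rules. We show that $E_*\ge\lambda$. Pass to the subsequence given by Lemma 5.

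Define

$$\chi_t=\sum_{j\ge1}\mathbb E[z_{t+j}|\mathcal F_t],\qquad \xi_t=z_t+\chi_t-\chi_{t-1}.$$

By (A.1), both are in every $L^p$. The $\xi_t$ are stationary ergodic martingale differences that do not depend on $N$. Their partial sums differ from those of $z_t$ by a term bounded in $L^2$, so $\mathbb E\xi_t\xi_t^\top=I$.

Put $\tilde x_t=(B_t+\chi_t)/N$ and $e_t=M_t-\mu$. Then $\tilde x_t$ is stationary and $\mathcal F_t$-measurable, and it converges in law to $\nu$. By Lemma 1,

$$\tilde x_t-\tilde x_{t-1}=(\xi_t-e_t)/N.$$

Let $\psi\in C_c^\infty(\mathbb R^D)$. Expand the identity $N^2\,\mathbb E[\psi(\tilde x_1)-\psi(\tilde x_0)]=0$ to second order. The remainder is $O(1/N)$, the first-order term in $\xi_1$ has mean zero, and $\|e_1\|_2\to0$. Hence

$$\mathbb E[\xi_1^\top\nabla^2\psi(\tilde x_0)\xi_1]=2\,\mathbb E\langle\nabla\psi(\tilde x_0),Ne_1\rangle+o(1)\le\mathbb E|\nabla\psi(\tilde x_0)|^2+N^2\mathcal E+o(1).$$

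For fixed $T$, stationarity shows that the left side equals

$$\frac1T\sum_{t=1}^T\mathbb E[\xi_t^\top\nabla^2\psi(\tilde x_{t-1})\xi_t]=\mathbb E\operatorname{tr}\Big(\nabla^2\psi(\tilde x_0)\,\frac1T\sum_{t=1}^T\xi_t\xi_t^\top\Big)+O(T/N).$$

The matrix average tends to $I$ in $L^1$ as $T\to\infty$. Letting first $N\to\infty$ and then $T\to\infty$, we obtain

$$E_*\ge\int(\Delta\psi-|\nabla\psi|^2)\,d\nu. \tag{C.1}$$

Let $O$ be the open $\delta$-neighborhood of $\mathcal S$, and let $\varphi_O$ be its first eigenfunction. Choose $\psi$ equal to $-\log\varphi_O$ near $\mathcal S$. The integrand in (C.1) then equals $\lambda(O)$ on $\mathcal S$.

If $\mathcal Q$ contains the ball of radius $r_0$ about the origin, then $\frac12(O-O)\subset(1+\delta/r_0)\mathcal Q$. Applying (T3) with $O'=-O$ gives

$$E_*\ge\lambda(O)\ge\lambda\big(\tfrac12(O-O)\big)\ge(1+\delta/r_0)^{-2}\lambda .$$

Letting $\delta\to0$ completes the proof of Theorem 2. ∎

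## D. Proof of Theorem 3

Suppose that $L_N\to\infty$ and that, uniformly in $T$,

$$\|\langle u,B_T-B_0\rangle\|_2\le(1+o(1))L_N. \tag{D.1}$$

Lemma 1 and conditional Jensen's inequality give

$$\begin{aligned}
\sqrt{Tv+T(T-1)\kappa_N}&\ge\Big\|\sum_{t=1}^T\langle u,Y_t-\mu\rangle\Big\|_2\ge\Big\|\sum_{t=1}^T\langle u,M_t-\mu\rangle\Big\|_2\\
&\ge\Big\|\sum_{t=1}^T\langle u,z_t\rangle\Big\|_2-(1+o(1))L_N .
\end{aligned}$$

Take $b=(\sigma-\sqrt v)/2$ and $T=\lceil L_N^2/b^2\rceil$. The last expression is $(\sigma-b-o(1))\sqrt T$. Squaring and rearranging,

$$\liminf L_N^2\kappa_N\ge b^2\big((\sigma-b)^2-v\big)=c_*. \tag{D.2}$$

**Fair rules.** Take a subsequence attaining $\liminf N^2\kappa_N$, and refine it using Lemma 5. Then

$$|\langle u,B_T-B_0\rangle|/N\le\rho(u)+|u|\big(\operatorname{dist}(B_T/N,\mathcal S)+\operatorname{dist}(B_0/N,\mathcal S)\big).$$

The two distances have the same law, are bounded, and tend to zero in probability. So (D.1) holds with $L_N=\rho(u)N$, and (D.2) gives part 1.

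**Blind rules.** Here $B_T-B_0=\sum_sb_sz_s$ with deterministic coefficients $b_s\in[-1,1]$, of which at most $2N$ are nonzero. Hence

$$\|\langle u,B_T-B_0\rangle\|_2^2\le\bar\sigma^2\sum_sb_s^2\le2\bar\sigma^2N.$$

Now (D.2) gives part 2.

For the last claim, normalize so that $\Sigma=I$. Let $n=\lceil\sqrt N\rceil$ and $S=\sum_{s=1-N-n}^nz_s$. The covariances are summable, so $\mathbb E\langle z_s,S\rangle\to D$ uniformly for $-N<s\le0$, and $\mathbb E|S|^2=(D+o(1))N$.

For a blind rule, $M_0-\mu$ is a deterministic convex combination of these $z_s$. Thus $\mathbb E\langle M_0-\mu,S\rangle\to D$. Cauchy–Schwarz gives $\mathcal E\ge(D-o(1))/N$. ∎

## E. Proof of Corollary 2

Condition on $X$, $\omega$ and the batches before time $t$. Then $\theta_t$ is fixed, and $Y_t$ has mean $H=H_k$, where $t\in I_{k+1}$. Let $\pi_s$ and $\pi_{ss'}$ be the single and pairwise inclusion probabilities. The batch size is fixed, so (T2) and $|f|\le1$ give the conditional bound

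$$\mathbb E|Y_t-H|^2=\frac1{2K^2}\sum_{s\ne s'}(\pi_s\pi_{s'}-\pi_{ss'})|Z_s-Z_{s'}|^2\le\frac2{K^2}\sum_s\pi_s(1-\pi_s)\le\frac2K .$$

Put $d_t=\theta_t-\theta^*$. The update direction in (2) is $-\mathbf A(\mu)d_t+\mathcal L_t(Y_t-\mu)$. Here $\mathcal L_t$ is a linear map determined by $\theta_t$, and it is uniformly bounded on the ball. Since $\Pi$ is nonexpansive, taking full expectations gives

$$\mathbb E|d_{t+1}|^2\le(1-2a_0\beta+C\beta^2)\,\mathbb E|d_t|^2+C\beta\,\mathbb E\big[|d_t||H-\mu|\big]+C\beta^2\big(K^{-1}+\mathbb E|H-\mu|^2\big).$$

Appendix B.3 shows that $\mathbb E|H-\mu|^2\le C/N^2$. For small enough $\beta$, Young's inequality then gives

$$\mathbb E|d_{t+1}|^2\le(1-a_0\beta)\,\mathbb E|d_t|^2+C\beta\,(N^{-2}+\beta/K).$$

Iterating proves the corollary. ∎

To see that the bound fails for uniform sampling, take a scalar input with $\sigma^2=\Sigma>0$. Consider $\theta_{t+1}=\theta_t+\beta(Y_t-\theta_t)$ on $[-1,1]$, with $\beta\in(0,1)$. Conditioning on $X$ shows that the limiting mean squared error is at least

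$$\operatorname{Var}\Big(\sum_{j\ge0}\beta(1-\beta)^jM_{-j}\Big).$$

By (1), $NC_M(\tau)$ is uniformly bounded and tends to $\sigma^2$ for each $\tau$. For fixed $\beta$, the displayed variance is therefore $(\sigma^2+o(1))/N$. With $K=\lfloor N/4\rfloor$ and $\beta<\sigma^2/(4C)$, it exceeds $C(\beta/K+N^{-2})$ for all large $N$.
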